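\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\bar{\Delta}x}

\title{A Short Proof of the Covariance Estimation Rate\\ for Sketched Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online inference with sketched Newton methods needs an estimate of the limiting covariance of the last iterate. Kuang, Anitescu and Na proposed a weighted sample covariance for this purpose and bounded its expected error by $O(\sqrt{\beta_t}+1/\sqrt{t\beta_t}+\chi_t/\beta_t^{1.5})$, where the random stepsize lies in $[\beta_t,\beta_t+\chi_t]$. In this paper, we give a short, self-contained proof of their theorem. We divide the iterate error by the stepsize and sum the increments of its outer product. The sum telescopes into an exact Lyapunov equation for the sample covariance, whose three forcing terms are bounded by H\"older's inequality and the orthogonality of martingale differences. The recursion for the iterates is never unrolled. The proof covers the whole range of stepsizes and retains the dependence on the sketching parameters. It also shows that the moment assumption on the condition number of the sketching matrix can be dropped.
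\end{abstract}

\section{Introduction}\label{sec:1}

Let $x^\star$ be the solution of a strongly convex stochastic optimization problem
\begin{equation*}
\min_{x\in\R^d}F(x)=\E_{\mathcal P}[f(x;\xi)],
\end{equation*}
which is accessed through a stream of independent samples $\xi_0,\xi_1,\ldots\sim\mathcal P$. In statistical applications $x^\star$ is a model parameter, and one wants confidence regions for it that can be updated as the samples arrive. The usual construction combines a central limit theorem for an online method with an online estimate of the limiting covariance.

For averaged stochastic gradient descent (SGD), \citet{PJ92} proved the central limit theorem, and \citet{CLTZ20} and \citet{ZCW23} estimated the covariance by batch means. Among second-order methods, \citet{NM25} analyzed a scheme that solves each Newton system inexactly, by a fixed number of sketch-and-project steps \citep{GR15}. Its last iterate is asymptotically normal, with a covariance $\Xi^\star$ that depends on the law of the sketches. \citet{KAN25} then showed that a weighted sample covariance $\hat\Xi_t$ of the iterates estimates $\Xi^\star$ consistently. Their main theorem, a rate for $\E\|\hat\Xi_t-\Xi^\star\|$, is the subject of this paper. \citet{WDN26} have since extended that analysis to accelerated sketching with deterministic stepsizes, and \citet{WYN26} have studied the effect of gradient averaging on the limiting covariance.

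The proof in \citet{KAN25} runs through fifteen lemmas, and we know of no simpler one in the literature. It expresses each iterate through all earlier noise terms, so that the estimator becomes a triple sum of matrix products and its variance a sixfold sum. We instead show that the estimator nearly solves the Lyapunov equation that defines $\Xi^\star$. Three observations keep the argument short.

\smallskip
\noindent\textbf{(a)} Let $y_t$ be the error $x_t-x^\star$ divided by the stepsize (rather than by its square root). The increment of $y_ty_t^T$ contains exactly the $t$-th term of the weighted sample covariance about $x^\star$, acted on by the Lyapunov operator. Summing over $t$ gives the identity \eqref{eq:key}.

\smallskip
\noindent\textbf{(b)} The nonlinearity of the gradient, the error of the Hessian estimate, and the randomness and decay of the stepsize all enter through one remainder. This remainder is needed only in $L^{4/3}$, so a second moment bound on the Hessian estimate is enough.

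\smallskip
\noindent\textbf{(c)} A sketch-and-project step depends on the sketching matrix only through its range. Consequently the solver is Lipschitz in the Hessian for every realization of the sketches, however ill-conditioned they are.

\smallskip
Table \ref{tab:1} compares the two proofs. Telescoping along a test function is a classical way to study time averages, and several of our one-step estimates are adapted from \citet{KAN25}. Section \ref{sec:4.3} attributes these ideas in detail. The proof itself invokes only textbook inequalities.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & \citet{KAN25} & This paper\\
\hline
Representing the iterate & three unrolled sums of matrix products & one increment\\
Identifying $\Xi^\star$ & eigenbasis, asymptotics of stepsize products & identity \eqref{eq:key}\\
Bounding the fluctuation & sixfold sum, four index patterns & martingale orthogonality\\
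Centering at $\bar x_t$ & three further nested sums & identity \eqref{eq:mean}\\
Hessian estimate & fourth moment, Rio's inequality & second moment\\
Perturbing the solver & requires $\E[\|S\|^2\|S^\dagger\|^2]<\infty$ & no moment condition\\
\hline
\end{tabular}
\caption{\textit{The steps of the original proof and their replacements.}}\label{tab:1}
\end{table}

\smallskip
\noindent\textbf{Structure of the paper:} Section \ref{sec:2} recalls the method and Section \ref{sec:3} lists the assumptions. Section \ref{sec:4} states the theorem, derives the identities behind it, and discusses related work. Section \ref{sec:5} concludes. The complete proofs are in Appendices \ref{app:A} and \ref{app:B}.

\smallskip
\noindent\textbf{Notation:} The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For a random scalar, vector or matrix $X$, we set $\|X\|_p=(\E\|X\|_F^p)^{1/p}$. Thus a numerical subscript always indicates an $L^p$ norm. A \emph{constant} may depend on $d$, $\|x_0-x^\star\|$, the stepsize parameters $c_\beta,c_\chi,\beta,\chi$, and the quantities $\Upsilon_L,C_{g,1},C_{g,2},\gamma_H,\Upsilon_H$ of Section \ref{sec:3.1}. It may not depend on $t$, on the sketching parameters $\tau,\rho$, or on the sketching distribution. We write $a_t\lesssim b_t$ if $a_t\le cb_t$ for some constant $c$ and every $t\ge1$. Finally, $\nabla F_t=\nabla F(x_t)$, $\nabla^2F_t=\nabla^2F(x_t)$ and $B^\star=\nabla^2F(x^\star)$.

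\section{Online Sketched Newton Method}\label{sec:2}

Starting from a deterministic $x_0$ and $B_0=I$, the method iterates
\begin{equation}\label{eq:update}
x_{t+1}=x_t+\bar\alpha_t\D_t .
\end{equation}
Write $\bar g_t=\nabla f(x_t;\xi_t)$, $\bar H_t=\nabla^2f(x_t;\xi_t)$, and $B_t=\frac1t\sum_{i=0}^{t-1}\bar H_i$ for $t\ge1$. The direction $\D_t=\Delta x_{t,\tau}$ is the output of $\tau\ge1$ inner steps
\begin{equation*}
\Delta x_{t,j+1}=\Delta x_{t,j}-B_tS_{t,j}(S_{t,j}^TB_t^2S_{t,j})^\dagger S_{t,j}^T(B_t\Delta x_{t,j}+\bar g_t),\qquad \Delta x_{t,0}=0,
\end{equation*}
where the sketches $S_{t,j}$ are copies of a random matrix $S\in\R^{d\times q}$. The stepsize may be random, subject to
\begin{equation*}
\beta_t\le\bar\alpha_t\le\beta_t+\chi_t,\qquad \beta_t=\frac{c_\beta}{(t+1)^\beta},\qquad \chi_t=\frac{c_\chi}{(t+1)^\chi}.
\end{equation*}
Let $\F_t$ be generated by the samples, sketches and stepsizes of iterations $0,\dots,t$, and abbreviate $\E_t=\E[\,\cdot\mid\F_{t-1}]$. The variables $\xi_t,S_{t,0},\dots,S_{t,\tau-1}$ are independent of one another and of $\F_{t-1}$, while $\bar\alpha_t$ may depend on all of them.

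It is convenient to regard the solver as a function of the Hessian. For a fixed matrix $B\succ0$, let $P(B,S)=BS(S^TB^2S)^\dagger S^TB$, which is the orthogonal projection onto the range of $BS$, and define
\begin{align*}
\tilde C_t(B)&=(I-P(B,S_{t,\tau-1}))\cdots(I-P(B,S_{t,0})), & \tilde K_t(B)&=(I-\tilde C_t(B))B^{-1},\\
C(B)&=\E\tilde C_t(B)=(I-\E P(B,S))^\tau, & K(B)&=\E\tilde K_t(B)=(I-C(B))B^{-1}.
\end{align*}
The $j$-th inner step multiplies $\Delta x_{t,j}+B_t^{-1}\bar g_t$ by $I-P(B_t,S_{t,j})$. Hence, for unbiased gradients,
\begin{equation}\label{eq:dir}
\D_t=-\tilde K_t(B_t)\bar g_t\qquad\text{and}\qquad \E_t\D_t=-K(B_t)\nabla F_t .
\end{equation}

\section{Assumptions and Limiting Covariance}\label{sec:3}

\subsection{Assumptions}\label{sec:3.1}

The first three assumptions concern the objective and its samples, and the last one concerns the sketches.

\begin{assumption}\label{ass:1}
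$F$ is twice continuously differentiable, and $\|\nabla^2F(x)-\nabla^2F(x')\|\le\Upsilon_L\|x-x'\|$ for all $x,x'$.
\end{assumption}

\begin{assumption}\label{ass:2}
Each $f(\cdot;\xi)$ is twice continuously differentiable. For all $t\ge0$, $\E_t\bar g_t=\nabla F_t$ and $\E_t\|\bar g_t-\nabla F_t\|^4\le C_{g,1}\|x_t-x^\star\|^4+C_{g,2}$.
\end{assumption}

\begin{assumption}\label{ass:3}
There are $\Upsilon_H>\gamma_H>0$ with $\gamma_HI\preceq\nabla^2f(x;\xi)\preceq\Upsilon_HI$ for all $x,\xi$. In particular $\E_t\bar H_t=\nabla^2F_t$, and the same bounds hold for $\nabla^2F(x)$ and for $B_t$, $t\ge1$.
\end{assumption}

\begin{assumption}\label{ass:4}
There is $\gamma_S\in(0,1]$ with $\E_tP(B_t,S_{t,0})\succeq\gamma_SI$ for all $t\ge0$. We put $\rho=1-\gamma_S$, so that $\|C(B_t)\|\le\rho^\tau$.
\end{assumption}

These are the assumptions of \citet[Section 3.1]{KAN25} with two conditions left out. One is a fourth moment bound on the Hessian noise, which Assumption \ref{ass:3} already implies. The other is $\E[\|S\|^2\|S^\dagger\|^2]\le\Upsilon_S$, which Lemma \ref{lem:solver} makes unnecessary. The parameters of the method are restricted exactly as in their theorem:
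\begin{equation}\label{eq:par}
\rho^\tau\le\frac{\gamma_H}{4\Upsilon_H},\qquad 0<\beta<1,\qquad \chi>1.5\beta,\qquad c_\beta,c_\chi>0 .
\end{equation}
The first inequality is their condition $\tau\ge\log(\gamma_H/4\Upsilon_H)/\log\rho$.

\subsection{Limiting covariance}

Let $\Omega^\star=(B^\star)^{-1}\E[\nabla f(x^\star;\xi)\nabla f(x^\star;\xi)^T](B^\star)^{-1}$, and define the symmetric matrices
\begin{equation*}
A=I-C(B^\star),\qquad \Lambda=\E\big[(I-\tilde C_0(B^\star))\,\Omega^\star\,(I-\tilde C_0(B^\star))^T\big].
\end{equation*}
The matrix to be estimated is the solution $\Xi^\star$ of
\begin{equation}\label{eq:lyap}
A\Xi^\star+\Xi^\star A=\Lambda .
\end{equation}
It exists and is unique because $A\succ0$ (Lemma \ref{lem:step}(a)). For $\beta\in(0.5,1)$, it is the covariance of the Gaussian limit of $(x_t-x^\star)/\sqrt{\bar\alpha_t}$ \citep{NM25,KAN25}. We do not use this fact.

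\section{Online Covariance Matrix Estimation}\label{sec:4}

\subsection{Weighted sample covariance estimator}\label{sec:4.1}

With $\varphi_t=\beta_t+\chi_t/2$, the estimator of \citet{KAN25} is
\begin{equation*}
\hat\Xi_t=\frac1t\sum_{i=1}^t\frac{(x_i-\bar x_t)(x_i-\bar x_t)^T}{\varphi_{i-1}},\qquad \bar x_t=\frac1t\sum_{i=1}^tx_i .
\end{equation*}
We introduce the error, the rescaled error and its increment,
\begin{equation*}
e_t=x_t-x^\star,\qquad y_t=e_t/\varphi_{t-1},\qquad u_t=y_{t+1}-y_t .
\end{equation*}
Centering the estimator at $x^\star$ instead of $\bar x_t$ gives the symmetric matrix $\Xi_t=\frac1t\sum_{i=1}^te_iy_i^T$. Let $m_t=\D_t-\E_t\D_t$, a martingale difference, and \emph{define} the remainder $r_t$ by
\begin{equation}\label{eq:step}
u_t=-Ae_t+m_t+r_t .
\end{equation}
Averaging \eqref{eq:step} gives, for $\bar e_t=\bar x_t-x^\star$,
\begin{equation}\label{eq:mean}
A\bar e_t=\frac{y_1-y_{t+1}}t+\frac1t\sum_{i=1}^t(m_i+r_i).
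\end{equation}
We now do the same for the outer product. In
\begin{equation*}
y_{i+1}y_{i+1}^T-y_iy_i^T=u_iy_i^T+y_iu_i^T+u_iu_i^T,
\end{equation*}
substitute \eqref{eq:step} into the two cross terms, average over $1\le i\le t$, and subtract \eqref{eq:lyap}. With $W_t=\frac1t\sum_{i=1}^t(m_i+r_i)y_i^T$, the result is
\begin{equation}\label{eq:key}
A(\Xi_t-\Xi^\star)+(\Xi_t-\Xi^\star)A
=\frac{y_1y_1^T-y_{t+1}y_{t+1}^T}{t}+(W_t+W_t^T)+\frac1t\sum_{i=1}^t(u_iu_i^T-\Lambda).
\end{equation}
Both \eqref{eq:mean} and \eqref{eq:key} hold on every sample path. It remains only to bound their right-hand sides.

\subsection{Convergence rate of the estimator}\label{sec:4.2}

Two lemmas supply the required bounds. The first gives the size of the errors.

\begin{lemma}[Moment bounds]\label{lem:mom}
Under Assumptions \ref{ass:1}--\ref{ass:4} and \eqref{eq:par},
\begin{equation*}
\|e_t\|_4\lesssim\sqrt{\beta_t},\qquad \|\D_t\|_4+\|m_t\|_4\lesssim1,\qquad \|B_t-B^\star\|_2\lesssim\sqrt{\beta_t}.
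\end{equation*}
\end{lemma}

The second describes a single increment.

\begin{lemma}[One-step bounds]\label{lem:step}
Under the same conditions, the following hold.
\begin{enumerate}
\item[(a)] $A\succeq(1-\rho^\tau)I\succeq\frac34I$.
\item[(b)] $\|r_t\|_{4/3}\lesssim\eta_t$, where $\eta_t=\tau\beta_t+t^{-1/2}+\chi_t/\beta_t$.
\item[(c)] The i.i.d.\ vectors $\theta_t=-\tilde K_t(B^\star)\nabla f(x^\star;\xi_t)$ satisfy
\begin{equation*}
\E[\theta_t\theta_t^T]=\Lambda,\qquad \|\theta_t\|_4+\|u_t\|_4\lesssim1,\qquad \|u_t-\theta_t\|_2\lesssim\tau\sqrt{\beta_t}.
\end{equation*}
\end{enumerate}
\end{lemma}

Inserting the lemmas into \eqref{eq:mean} and \eqref{eq:key} yields the theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:1}--\ref{ass:4} and \eqref{eq:par}, for all $t\ge1$,
\begin{equation}\label{eq:main}
\E\|\hat\Xi_t-\Xi^\star\|_F\lesssim\tau\sqrt{\beta_t}+\frac1{\sqrt{t\beta_t}}+\frac{\chi_t}{\beta_t^{1.5}} .
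\end{equation}
In particular, there is a constant $c$, independent of $\rho$, $\tau$ and the law of $S$, such that for all large $t$,
\begin{equation}\label{eq:orig}
\E\|\hat\Xi_t-\Xi^\star\|\le\frac{c}{(1-\rho^\tau)^{1.5}}\times
\begin{cases}
\tau\sqrt{\beta_t}+\chi_t/\beta_t^{1.5}, & 0<\beta\le0.5,\\[3pt]
1/\sqrt{t\beta_t}+\chi_t/\beta_t^{1.5}, & 0.5<\beta<1.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}[Dependence on the sketching parameters]
The bound \eqref{eq:orig} is the theorem of \citet[Section 4.2]{KAN25}. For $\beta\le0.5$, their statement leaves the fixed integer $\tau$ in the implicit constant: the explicit coefficient of $\sqrt{\beta_t}$ in their Appendix E.3 contains the factor $\tau\Upsilon_S^{1/2}$. The factor $(1-\rho^\tau)^{-1.5}$ does not appear in \eqref{eq:main} because \eqref{eq:par} confines it to the interval $[1,(4/3)^{1.5}]$.
\end{remark}

\subsection{Comparison with existing studies}\label{sec:4.3}

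\noindent$\bullet$ \textbf{The original proof.} The estimator and the rate are due to \citet{KAN25}. From their analysis, and from \citet{NM25} on which it builds, we keep the descent estimate for $F(x_t)-F(x^\star)$ and its use for fourth moments, the splitting of $B_t-B^\star$, the linearization of the mean direction, and the comparison with the i.i.d.\ noise $\theta_t$. The identities \eqref{eq:mean} and \eqref{eq:key} replace their three-term representation of the iterate and every estimate built on it. Their four preparation lemmas on stepsize sequences are no longer needed.

\smallskip
\noindent$\bullet$ \textbf{Telescoping arguments.} Identity \eqref{eq:mean} is a form of the standard argument for averaged SGD \citep{PJ92,BM11}. Identity \eqref{eq:key} is an instance of the Poisson equation method for time averages \citep{LP02,MST10}, with a quadratic test function. For constant stepsizes at stationarity, the corresponding balance of expectations is the fluctuation--dissipation relation of \citet{Y18}, and \citet{MS26} use such a balance to obtain a Lyapunov equation for a stationary covariance error. What is specific here is the scaling $y_t=e_t/\varphi_{t-1}$. It matches the weights of the estimator, so the sum telescopes exactly even though the stepsize is random and decreasing.

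\smallskip
\noindent$\bullet$ \textbf{Quadratic strong laws.} Almost sure limits of weighted sums of $e_ie_i^T$ in stochastic approximation were obtained by \citet{P98}; see also \citet{C13}. They are precursors of the consistency of $\hat\Xi_t$, whereas Theorem \ref{thm:main} concerns a rate in expectation.

\smallskip
\noindent$\bullet$ \textbf{Conditions on the sketches.} A moment of $\|S\|\|S^\dagger\|$ is assumed in \citet{NM25,KAN25,WDN26,WYN26}. In \citet{KAN25} its role is to compare $P(B_t,S)$ with $P(B^\star,S)$. Lemma \ref{lem:solver} makes this comparison without it, by applying a classical decomposition of the difference of two projections \citep[see][]{S77} to the multiplicative perturbation $BS\mapsto B'S$.

\section{Conclusion and Future Work}\label{sec:5}

We derived the convergence rate of the weighted sample covariance from an exact Lyapunov equation, a moment bound and a one-step expansion. The leading fluctuation appears in \eqref{eq:key} as the explicit martingale average $\frac1t\sum_im_iy_i^T$, which suggests a route to a limit distribution for $\hat\Xi_t$ itself. It would also be worthwhile to carry the argument over to accelerated sketching and to constrained problems, where the two lemmas of Section \ref{sec:4.2} would have to be established anew.

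\appendix
\numberwithin{equation}{section}

\section{Preparation Lemma}\label{app:A}

By \eqref{eq:par}, we have $1/t\lesssim\beta_t\lesssim\beta_{t+1}\lesssim1$ and $\chi_t\lesssim\beta_t^{1.5}$; these are used without comment. Since $\frac1t\sum_{i=1}^ti^{-a}\le t^{-a}/(1-a)$ for $0\le a<1$, and $t^{-1/2}+\chi_t/\beta_t$ is of exact order $t^{-\min(1/2,\,\chi-\beta)}$,
\begin{equation}\label{eq:avg}
\frac1t\sum_{i=1}^t\sqrt{\beta_i}\lesssim\sqrt{\beta_t},\qquad \frac1t\sum_{i=1}^t\eta_i\lesssim\eta_t .
\end{equation}
Square-integrable martingale differences $Z_i$, vector or matrix valued, are orthogonal in $L^2$, so
\begin{equation}\label{eq:mart}
\Big\|\frac1t\sum_{i=1}^tZ_i\Big\|_2\le t^{-1/2}\max_{i\le t}\|Z_i\|_2 .
\end{equation}
The following deterministic lemma controls the solver.

\begin{lemma}\label{lem:solver}
For all $B,B'\succeq\gamma_HI$ and every realization of the sketches,
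\begin{equation*}
\|\tilde K_t(B)\|\le\frac2{\gamma_H},\quad\;
\|\tilde C_t(B)-\tilde C_t(B')\|\le\frac{2\tau}{\gamma_H}\|B-B'\|,\quad\;
\|\tilde K_t(B)-\tilde K_t(B')\|\le\frac{4\tau}{\gamma_H^2}\|B-B'\|.
\end{equation*}
The same bounds therefore hold for the expectations $K$ and $C$.
\end{lemma}

\begin{proof}
A product of orthogonal projections has norm at most one, which gives the first bound. Let $P=P(B,S)$ and $P'=P(B',S)$. The range of $B'B^{-1}P$ lies in that of $B'S$, so
\begin{equation*}
(I-P')P=(I-P')(B-B')B^{-1}P .
\end{equation*}
This matrix has norm at most $\|B-B'\|/\gamma_H$. Exchanging $B$ with $B'$ and transposing, so does $P'(I-P)$. Their difference is $P-P'$, hence $\|P-P'\|\le2\|B-B'\|/\gamma_H$. Replacing the $\tau$ factors of $\tilde C_t$ one at a time gives the second bound. The third follows from the second and $\|B^{-1}-(B')^{-1}\|\le\|B-B'\|/\gamma_H^2$, since $2\tau+2\le4\tau$.
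\end{proof}

\section{Proofs of Section \ref{sec:4.2}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:mom}}

\noindent\textbf{Part 1: The iterate.} Let $V_t=F(x_t)-F(x^\star)$ and $v_t=\|V_t\|_2$. Strong convexity and smoothness give
\begin{equation}\label{eq:convex}
\gamma_H\|e_t\|^2\le2V_t\le\Upsilon_H\|e_t\|^2,\qquad 2\gamma_HV_t\le\|\nabla F_t\|^2\le2\Upsilon_HV_t .
\end{equation}
By \eqref{eq:dir}, Lemma \ref{lem:solver} and Assumption \ref{ass:2},
\begin{equation}\label{eq:growth}
\|\D_t\|_4^2+\|m_t\|_4^2\lesssim\|\bar g_t\|_4^2\lesssim1+v_t .
\end{equation}
The first two claims thus reduce to $v_t\lesssim\beta_t$. We have $v_1\lesssim1$ because $\|\D_0\|\le2\|\bar g_0\|$, and $v_{t+1}\lesssim1+v_t$ by \eqref{eq:update}, \eqref{eq:convex} and \eqref{eq:growth}. Hence every $v_t$ is finite, and it suffices to treat $t\ge t_0$ for a constant $t_0$.

By \eqref{eq:dir}, Assumption \ref{ass:4} and \eqref{eq:par},
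\begin{equation*}
\nabla F_t^T\,\E_t\D_t\le-\Big(\frac1{\Upsilon_H}-\frac{\rho^\tau}{\gamma_H}\Big)\|\nabla F_t\|^2\le-\frac3{4\Upsilon_H}\|\nabla F_t\|^2,
\end{equation*}
and by Young's inequality,
\begin{equation*}
(\bar\alpha_t-\beta_t)\nabla F_t^T\D_t\le\frac{\beta_t}{4\Upsilon_H}\|\nabla F_t\|^2+\frac{\Upsilon_H\chi_t^2}{\beta_t}\|\D_t\|^2 .
\end{equation*}
Insert both into $V_{t+1}\le V_t+\bar\alpha_t\nabla F_t^T\D_t+\frac12\Upsilon_H\bar\alpha_t^2\|\D_t\|^2$, and use \eqref{eq:convex} and $\chi_t^2/\beta_t+\bar\alpha_t^2\lesssim\beta_t^2$. With $\mu=\gamma_H/\Upsilon_H$ and a constant $c_0$, we obtain
\begin{equation*}
0\le V_{t+1}\le(1-\mu\beta_t)V_t+\beta_t\nabla F_t^Tm_t+c_0\beta_t^2\|\D_t\|^2 .
\end{equation*}
The first two terms on the right are orthogonal in $L^2$, and $\|\nabla F_t^Tm_t\|_2^2\le\|\nabla F_t\|_4^2\|m_t\|_4^2\lesssim v_t(1+v_t)$. Taking $L^2$ norms, we find a constant $c_1$ such that, whenever $\mu\beta_t\le1/2$,
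\begin{align*}
v_{t+1}&\le\big\{(1-\mu\beta_t)^2v_t^2+c_1\beta_t^2v_t(1+v_t)\big\}^{1/2}+c_1\beta_t^2(1+v_t)\\
&\le(1-\mu\beta_t)v_t+2c_1\beta_t^2(1+v_t).
\end{align*}
The second line uses $\sqrt{a^2+2ab}\le a+b$ with $a=(1-\mu\beta_t)v_t\ge v_t/2$ and $b=c_1\beta_t^2(1+v_t)$.

Since $\beta_t\to0$ and $1-\beta_{t+1}/\beta_t\le1/t=o(\beta_t)$, there is a constant $t_0\ge1$ such that $\mu\beta_t\le1/2$, $2c_1\beta_t\le\mu/2$ and $(1-\mu\beta_t/4)\beta_t\le\beta_{t+1}$ for $t\ge t_0$. Let $M=\max\{v_{t_0}/\beta_{t_0},\,8c_1/\mu\}$. If $t\ge t_0$ and $v_t\le M\beta_t$, then
\begin{equation*}
v_{t+1}\le(1-\mu\beta_t/2)M\beta_t+2c_1\beta_t^2\le(1-\mu\beta_t/4)M\beta_t\le M\beta_{t+1}.
\end{equation*}
By induction, $v_t\lesssim\beta_t$.

\medskip
\noindent\textbf{Part 2: The Hessian estimate.} Write
\begin{equation*}
B_t-B^\star=\frac1t\sum_{i=0}^{t-1}(\bar H_i-\nabla^2F_i)+\frac1t\sum_{i=0}^{t-1}(\nabla^2F_i-B^\star).
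\end{equation*}
The terms of the first sum are martingale differences of Frobenius norm at most $\sqrt d\,\Upsilon_H$. Those of the second have Frobenius norm at most $\sqrt d\,\Upsilon_L\|e_i\|$. By \eqref{eq:mart}, Part 1 and \eqref{eq:avg}, $\|B_t-B^\star\|_2\lesssim t^{-1/2}+\sqrt{\beta_t}\lesssim\sqrt{\beta_t}$. \qed

\subsection{Proof of Lemma \ref{lem:step}}

\noindent\textbf{Part (a).} By Assumption \ref{ass:4} and Lemma \ref{lem:solver}, $\|C(B^\star)\|\le\rho^\tau+2\tau\|B_t-B^\star\|/\gamma_H$. Take expectations and let $t\to\infty$. Lemma \ref{lem:mom} gives $\|C(B^\star)\|\le\rho^\tau\le1/4$, and $C(B^\star)$ is symmetric.

\medskip
\noindent\textbf{Part (b).} Dividing $e_{t+1}=\varphi_{t-1}y_t+\bar\alpha_t\D_t$ by $\varphi_t$ gives
\begin{equation*}
u_t=\D_t+h_t,\qquad h_t=\Big(\frac{\varphi_{t-1}}{\varphi_t}-1\Big)y_t+\Big(\frac{\bar\alpha_t}{\varphi_t}-1\Big)\D_t .
\end{equation*}
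Here $0\le\varphi_{t-1}/\varphi_t-1\le(1+1/t)^\chi-1\lesssim1/t$ and $|\bar\alpha_t/\varphi_t-1|\le\chi_t/\beta_t$. As $\varphi_{t-1}\ge\beta_t$, Lemma \ref{lem:mom} yields
\begin{equation}\label{eq:h}
\|y_t\|_4\lesssim\frac1{\sqrt{\beta_t}},\qquad
\|h_t\|_4\lesssim\frac1{t\sqrt{\beta_t}}+\frac{\chi_t}{\beta_t}\lesssim\frac1{\sqrt t}+\frac{\chi_t}{\beta_t}\lesssim\sqrt{\beta_t}.
\end{equation}
By \eqref{eq:step}, $r_t=h_t+\E_t\D_t+Ae_t$. Using \eqref{eq:dir} and $A=K(B^\star)B^\star$, we get
\begin{equation*}
r_t=h_t-K(B_t)(\nabla F_t-B^\star e_t)-\{K(B_t)-K(B^\star)\}B^\star e_t .
\end{equation*}
Assumption \ref{ass:1} gives $\|\nabla F_t-B^\star e_t\|\le\Upsilon_L\|e_t\|^2/2$. By Lemma \ref{lem:solver}, H\"older's inequality with $\frac34=\frac12+\frac14$, Lemma \ref{lem:mom} and \eqref{eq:h},
\begin{equation*}
\|r_t\|_{4/3}\lesssim\|h_t\|_4+\big(\|e_t\|_2+\tau\|B_t-B^\star\|_2\big)\|e_t\|_4\lesssim\eta_t .
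\end{equation*}

\noindent\textbf{Part (c).} Let $g_t^\star=\nabla f(x^\star;\xi_t)$. Assumption \ref{ass:3} gives $\|\bar g_t-g_t^\star\|\le\Upsilon_H\|e_t\|$. In particular $\|g_t^\star\|_4=\|g_0^\star\|_4\le\|\bar g_0\|_4+\Upsilon_H\|e_0\|\lesssim1$, and so $\|\theta_t\|_4\lesssim1$. Also $\|u_t\|_4\le\|\D_t\|_4+\|h_t\|_4\lesssim1$. The equality $\E[\theta_t\theta_t^T]=\Lambda$ holds because $\xi_t$ is independent of the sketches. Finally,
\begin{equation*}
u_t-\theta_t=h_t-\tilde K_t(B_t)(\bar g_t-g_t^\star)-\{\tilde K_t(B_t)-\tilde K_t(B^\star)\}g_t^\star .
\end{equation*}
Since $g_t^\star$ is independent of $B_t$, Lemmas \ref{lem:solver} and \ref{lem:mom} and \eqref{eq:h} give
\begin{equation*}
\|u_t-\theta_t\|_2\lesssim\|h_t\|_2+\|e_t\|_2+\tau\|B_t-B^\star\|_2\|g_t^\star\|_2\lesssim\tau\sqrt{\beta_t},
\end{equation*}
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:main}}

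The right-hand side of \eqref{eq:main} equals $\eta_t/\sqrt{\beta_t}$. By \eqref{eq:h}, $\|y_i\|_4\lesssim1/\sqrt{\beta_t}$ for all $1\le i\le t+1$.

\medskip
\noindent\textbf{Part 1: Bound of $\Xi_t-\Xi^\star$.} We bound the three terms on the right of \eqref{eq:key} in $L^1$.

\smallskip
\noindent$\bullet$ \textbf{Term 1.} The boundary term has $L^1$ norm at most $(\|y_1\|_2^2+\|y_{t+1}\|_2^2)/t\lesssim1/(t\beta_t)\lesssim1/\sqrt{t\beta_t}$.

\smallskip
\noindent$\bullet$ \textbf{Term 2.} Since $y_i$ is $\F_{i-1}$-measurable, the matrices $m_iy_i^T$ are martingale differences. By \eqref{eq:mart}, H\"older's inequality, Lemmas \ref{lem:mom} and \ref{lem:step}(b), and \eqref{eq:avg},
\begin{equation*}
\|W_t\|_1\le t^{-1/2}\max_{i\le t}\|m_i\|_4\|y_i\|_4+\frac1t\sum_{i=1}^t\|r_i\|_{4/3}\|y_i\|_4\lesssim\frac{\eta_t}{\sqrt{\beta_t}} .
\end{equation*}

\noindent$\bullet$ \textbf{Term 3.} Write $u_iu_i^T-\Lambda=(\theta_i\theta_i^T-\Lambda)+(u_i-\theta_i)u_i^T+\theta_i(u_i-\theta_i)^T$. The matrices $\theta_i\theta_i^T-\Lambda$ are i.i.d.\ and centered. By Lemma \ref{lem:step}(c), \eqref{eq:mart} and \eqref{eq:avg},
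\begin{equation*}
\Big\|\frac1t\sum_{i=1}^t(u_iu_i^T-\Lambda)\Big\|_1\le\frac{\|\theta_1\|_4^2}{\sqrt t}+\frac1t\sum_{i=1}^t\|u_i-\theta_i\|_2\big(\|u_i\|_2+\|\theta_i\|_2\big)\lesssim\frac1{\sqrt t}+\tau\sqrt{\beta_t}.
\end{equation*}

Each term is thus $\lesssim\eta_t/\sqrt{\beta_t}$. By Lemma \ref{lem:step}(a), every matrix $X$ satisfies $\operatorname{Tr}\{X^T(AX+XA)\}\ge\frac32\|X\|_F^2$, and hence $\|X\|_F\le\frac23\|AX+XA\|_F$. Taking $X=\Xi_t-\Xi^\star$ gives
\begin{equation}\label{eq:oracle}
\|\Xi_t-\Xi^\star\|_1\lesssim\eta_t/\sqrt{\beta_t}.
\end{equation}

\noindent\textbf{Part 2: Bound of $\hat\Xi_t-\Xi_t$.} The same estimates, applied to \eqref{eq:mean}, give
\begin{equation*}
\|\bar e_t\|_{4/3}\lesssim\frac1{t\sqrt{\beta_t}}+\frac1{\sqrt t}+\eta_t\lesssim\eta_t .
\end{equation*}
Lemma \ref{lem:mom} and \eqref{eq:avg} also give $\|\bar e_t\|_4\lesssim\sqrt{\beta_t}$. Let $\bar y_t=\frac1t\sum_{i=1}^ty_i$ and $a_t=\frac1t\sum_{i=1}^t1/\varphi_{i-1}\le1/\beta_t$. Expanding $x_i-\bar x_t=e_i-\bar e_t$ shows that $\hat\Xi_t-\Xi_t=a_t\bar e_t\bar e_t^T-\bar y_t\bar e_t^T-\bar e_t\bar y_t^T$. By H\"older's inequality,
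\begin{equation}\label{eq:center}
\|\hat\Xi_t-\Xi_t\|_1\le\|\bar e_t\|_{4/3}\big(a_t\|\bar e_t\|_4+2\|\bar y_t\|_4\big)\lesssim\eta_t/\sqrt{\beta_t}.
\end{equation}

Adding \eqref{eq:oracle} and \eqref{eq:center} proves \eqref{eq:main}. If $\beta\le0.5$, then $1/\sqrt{t\beta_t}\lesssim\sqrt{\beta_t}$. If $\beta>0.5$, then $\tau\sqrt{\beta_t}\le1/\sqrt{t\beta_t}$ for all large $t$. Since $\|\cdot\|\le\|\cdot\|_F$ and $(1-\rho^\tau)^{-1.5}\ge1$, the bound \eqref{eq:orig} follows. \qed

\end{document}
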